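# A Characterization of the I.I.D. Markovian Protocol Ensembles that Achieve Shannon Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation of Markovian interactive protocols over noisy channels. The alphabet is any finite set, the transmission functions are drawn i.i.d., and the transcript is an irreducible Markov chain of positive entropy rate. We determine exactly when the transcript can be conveyed at Shannon capacity. The criterion is the absence of a finite configuration, which we call a knot. It is decidable and depends only on which functions have positive probability. Without a knot, Shannon capacity is achievable over every discrete memoryless channel, without feedback. With a knot, it is not achievable over any such channel with positive capacity and positive transition probabilities, even with feedback. For functions taken from a transitive permutation group we also settle the worst case: over these channels, Shannon capacity is achievable if and only if a point stabilizer is subnormal. The converse rests on an equivalence for arbitrary protocols with independent inputs. Over the same channels, with feedback, Shannon capacity is achievable if and only if the transcript can be computed noiselessly, at its entropy, in a sublinear number of rounds.

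## I. Introduction

Consider a conversation in which Alice and Bob speak in turns, and each symbol is determined by the speaker's private input and by what has been said so far. They wish to reproduce its transcript $T$ using only a noisy channel of Shannon capacity $C_{\rm Sh}$. If neither party's symbols depended on the other's, compression and block coding would do this in about $H(T)/C_{\rm Sh}$ channel uses. In a real conversation, however, a party cannot fill a block before hearing the replies. We ask for which conversations the same limit can still be reached.

Schulman [1] showed that every protocol can be simulated at a positive rate. Over the binary symmetric channel (BSC) with small crossover probability $\varepsilon$, Kol and Raz [2] proved the upper bound $1-\Omega(\sqrt{h(\varepsilon)})$ for certain non-alternating protocols, where $h$ is the binary entropy function. Haeupler [3] achieved $1-O(\sqrt\varepsilon)$ for alternating protocols. Haeupler and Velingker [4] achieved $1-O(h(\varepsilon))$ for protocols whose messages are long on average.

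Ben-Yishai, Shayevitz and Kim [5] proposed to bound the memory of the protocol instead. For binary first-order Markovian protocols they obtained the rate $1-\Theta(h(\varepsilon))$, and later [6] the full capacity $1-h(\varepsilon)$. With Oshman [7], they extended this to all two-state protocols and to almost all members of certain finite-state families. Their schemes run many blocks of the protocol in parallel. They either predict the initial state of each block cheaply, or simulate all initial states at once. It is shown in [7] that these methods fail for a three-state example, which leaves open whether other methods succeed.

In this work we give a necessary and sufficient condition for i.i.d. ensembles with any finite number of states. The scheme alternates between partial simulation and partial prediction. The converse shows that when this process gets stuck, no scheme reaches Shannon capacity over a channel with positive transition probabilities.

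### A. Markovian Protocols

Let $S,S'$ be finite alphabets and fix $X_0^B=s_0\in S$. Alice holds functions $f_i:S\to S'$ and Bob holds functions $g_i:S'\to S$. The transcript $T=(X_i^A,X_i^B)_{i=1}^n$ is given by
$$X_i^A=f_i(X_{i-1}^B),\qquad X_i^B=g_i(X_i^A).$$
We call $X_i^B$ the *state*. Higher-order and finite-state protocols take this form after enlarging the alphabets.

In an *ensemble*, all the functions are independent, with $f_i\sim\mu_A$ and $g_i\sim\mu_B$. The supports of these laws are denoted by $\mathcal F$ and $\mathcal G$. We always assume that the chain $(X_i^B)$ is irreducible on $S$, and that $\bar H=\lim H(T)/n$ is positive. Logarithms are binary.

The parties use the same discrete memoryless channel in both directions, one speaker at a time, and $C_{\rm Sh}>0$. The channel is *positive* if all its transition probabilities are positive, as for a BSC with $0<\varepsilon<1/2$. We consider two kinds of schemes.

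- A *plain scheme* is deterministic, has no feedback, and has a predetermined length $N$ and order of speakers.
- In a *feedback scheme*, both parties see every channel output and may use shared and private randomness. Past outputs and shared randomness determine who speaks next and when to stop. Here $N$ is the expected number of channel uses.

The *rate* is $H(T)/N$. An error occurs if either party fails to output $T$, and its probability is averaged over the ensemble. A rate is *achievable* if schemes of at least that rate have vanishing error as $n\to\infty$. No rate above $C_{\rm Sh}$ is achievable; see (4) below.

A *word* of length $\ell$ is a pair $(x,y)\in\mathcal F^\ell\times\mathcal G^\ell$, whose *letters* are the pairs $(x_t,y_t)$. Running it from $s\in S$ gives a transcript $\tau_{xy}(s)$, which includes $s$, and a final state $w_{xy}(s)$. A *rectangle* is a nonempty set $A\times B$ of words of equal length. For a nonempty $J\subseteq S$ we make three definitions.

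- $J$ is *persistent* if every word can be extended to a word that acts as the identity on $J$.
- Call $x,x'\in A$ adjacent if $\tau_{xy}(s)=\tau_{x'y}(s)$ for some $y\in B$ and $s\in J$. Define adjacency in $B$ symmetrically. The rectangle is *$J$-connected* if both graphs are connected.
- Suppose all words of the rectangle map $J$ bijectively onto the same set, and restrict them to $J$. The *twists* of the rectangle are the following permutations of $J$, for $x,x'\in A$ and $y,y'\in B$:
$$w_{xy}^{-1}\,w_{x'y}\,w_{x'y'}^{-1}\,w_{xy'},\qquad w_{xy}^{-1}\,w_{xy'}\,w_{x'y'}^{-1}\,w_{x'y}.\tag{1}$$

A **knot** is a persistent set $J$ with $|J|\ge2$, together with a $J$-connected rectangle whose words permute $J$ and whose twists generate a transitive group on $J$.

Informally, connectivity means that a party who does not know the state cannot say anything about its functions without saying something irrelevant to the transcript. Transitivity of the twists means that the state cannot be predicted cheaply.

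### B. Main Result

**Theorem 1.** *For every ensemble as above, the following hold.*

*(a) If there is no knot, then over every discrete memoryless channel, every rate below $C_{\rm Sh}$ is achievable by plain schemes whose number of rounds does not depend on $n$.*

*(b) If there is a knot, then over every positive channel, the supremum of the rates achievable by feedback schemes is strictly smaller than $C_{\rm Sh}$.*

*(c) There is an algorithm that decides from $\mathcal F$ and $\mathcal G$ whether a knot exists.*

Thus the answer depends neither on the positive channel nor on the probabilities of the functions. For groups it takes a familiar form, and holds with the worst-case error criterion of [5]. Recall that a subgroup is *subnormal* if it ends a chain of subgroups that starts at the whole group, each normal in the preceding one.

**Corollary 1.** *Let $\Gamma$ be a transitive permutation group on $S=S'$, with $|S|=q\ge2$. Consider all protocols with $f_i,g_i\in\Gamma$, with worst-case error and rate $(2n\log q)/N$. Over a positive channel, with or without feedback, their capacity equals $C_{\rm Sh}$ if and only if the stabilizer of $s_0$ is subnormal in $\Gamma$. For the functions $s\mapsto\pm s+c \pmod q$, this holds if and only if $q$ is a power of two.*

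The first step of the converse does not use the Markov property. In a *noiseless protocol* the parties share randomness and alternately send messages, one per round. Each message belongs to a binary prefix-free set determined by the earlier messages and the shared randomness.

**Theorem 2.** *For each $n$, let Alice and Bob hold independent finite-valued inputs $F$ and $G$, and let $T=T(F,G)$ take at most $2^{O(n)}$ values. For every positive channel, the following are equivalent.*

*(i) Feedback schemes compute $T$ at both parties, with vanishing error and $N\le H(T)/C_{\rm Sh}+o(n)$.*

*(ii) Noiseless protocols compute $T$ at both parties, with vanishing error, at most $H(T)+o(n)$ expected bits, and $o(n)$ expected rounds.*

Long messages are a sufficient condition for high rates in [4], and the schemes of [6], [7] work by creating them. Theorem 2 shows that Shannon capacity can be reached only when long messages can be created at negligible cost.

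Positivity cannot be dropped. Over the $q$-ary erasure channel with feedback, repeating each symbol until it arrives achieves $C_{\rm Sh}$ for every group. We do not determine the size of the gap in Theorem 1(b).

Section II presents a simple scheme for groups and then the general scheme. Section III analyzes the general scheme and proves parts (a) and (c). Section IV proves Theorem 2 and part (b), and completes the proof of Corollary 1.

## II. Coding Schemes

Both schemes are noiseless protocols with predetermined message lengths and a number of rounds independent of $n$. Protecting each round by a capacity-approaching block code turns them into plain schemes.

### A. Scheme #1

Let $\Gamma=\Gamma_0\trianglerighteq\Gamma_1\trianglerighteq\dots\trianglerighteq\Gamma_D$, where $\Gamma_D$ is the stabilizer of $s_0$. List the functions in order of use as $\gamma_1,\dots,\gamma_{2n}$, and put $P_t=\gamma_t\cdots\gamma_1$. The transcript is equivalent to the list of cosets $P_t\Gamma_D$. For $d=0,\dots,D-1$ the parties do the following.

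1. Knowing all cosets $P_t\Gamma_d$, they choose common representatives $c_t$, with $c_0=1$.
2. The owner of $\gamma_t$ computes $c_t^{-1}\gamma_tc_{t-1}\in\Gamma_d$ and sends its class in the group $\Gamma_d/\Gamma_{d+1}$. Two rounds suffice for all $t$.
3. Multiplying these classes gives the class of $c_t^{-1}P_t$, and hence the coset $P_t\Gamma_{d+1}$.

For every protocol, this uses $2D$ rounds and
$$2n\sum_d\log[\Gamma_d:\Gamma_{d+1}]+O(1)=2n\log q+O(1)$$
bits. This proves achievability in Corollary 1.

### B. Scheme #2

The general scheme has two ingredients. The first describes a word when its initial state is only known to lie in a set $U$. It is a sequential form of the Gács–Körner common part [8], and is close to Kushilevitz's decomposition for private computation [9].

Put $U_0=U$. At time $t$, join two functions of $\mathcal F$ if they agree at some point of $U_{t-1}$. Alice names the connected component $A_t$ that contains $x_t$. Both parties compute
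$$U_t'=\{f(s):f\in A_t,\ s\in U_{t-1}\}.$$
Bob does the same with $\mathcal G$ and $U'_t$, which gives $B_t$ and $U_t$. The rectangle $\prod_tA_t\times\prod_tB_t$ is the *$U$-cell* of the word.

The second ingredient shrinks the set of candidate states. Choose a word whose map has the smallest possible image. Some power $e$ of this word is idempotent; let $I$ be its image. Call a word *closed* if it ends with $e$. By minimality, every closed word permutes $I$.

In Section III we construct, for each $s\in I$, sets $I=J_0(s)\supseteq J_1(s)\supseteq\cdots$ that contain $s$. If there is no knot, then $J_D(s)=\{s\}$ for $D=|S|$. Moreover, any two words $(x,y),(x',y')$ in a $J_d(s)$-connected rectangle of closed words satisfy
$$J_{d+1}(w_{xy}(s))=w_{x'y}\,w_{x'y'}^{-1}\,w_{xy'}\,J_{d+1}(s),\tag{2}$$
where the maps are viewed as permutations of $I$.

Fix a large multiple $L$ of the length $|e|$, and cut the protocol into blocks of $L$ letters. A remainder shorter than $L$ is disclosed in full at cost $O(1)$, so we assume that $L$ divides $n$. As in [6], all blocks are processed in parallel.

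1. In each block, the parties disclose their functions $|e|$ letters at a time, until a piece equals $e$ or the block ends. The disclosed part is the *header*. The remainder, if nonempty, is a *body*.
2. The state $\sigma_b$ at the start of body $b$ lies in $I$, so both parties know $J_0(\sigma_b)=I$. They know the initial state of the first body exactly. They now perform steps 3–5 for $d=0,\dots,D-1$.
3. For each body, they describe its $J_d(\sigma_b)$-cell.
4. Let $(x,y)$ be the body, and let $(x',y')$ be the lexicographically first word of its cell. Alice sends the map $w_{xy'}$ and Bob sends the map $w_{x'y}$.
5. The word between two consecutive bodies is closed and known to both parties. They append it to the cell of the earlier body and apply (2). Going from left to right, they obtain all the sets $J_{d+1}(\sigma_b)$ without communicating.
6. They now know every $\sigma_b$, and run the original protocol on all the bodies. The transcripts of the headers follow.

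## III. Analysis of Scheme #2

### A. Cells and Candidate Sets

We use three direct consequences of the definition of connectivity.

- A $J$-connected rectangle is connected for every superset of $J$.
- It remains $J$-connected when a fixed word is appended.
- If its words all map $J$ onto $J'$, then its concatenation with a $J'$-connected rectangle is $J$-connected. Indeed, an edge in either factor gives an edge in the concatenation for every value of the other factor.

**Lemma 1.** *For $s\in U$, the $U$-cell of $(x,y)$ is determined by $U$ and $\tau_{xy}(s)$. Every $U$-cell is $U$-connected, and every $U$-connected rectangle lies in a $U$-cell.*

*Proof.* By induction, $U_t$ is exactly the set of states reached at time $t$ from $U$ by words of the cell. All functions that make a given transition from a point of $U_{t-1}$ lie in one component, and the same holds for Bob's functions. This proves the first claim.

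For the second, we show by induction on $t$ that elements of $\prod_uA_u$ that agree after coordinate $t$ are connected. It suffices to replace $x_t=f$ by $f'$, where $f(s')=f'(s')$ for some $s'\in U_{t-1}$. By induction, we may first change the earlier coordinates so that they lead to $s'$ for a suitable $y$ in the cell and $s\in U$. The replacement then leaves that transcript unchanged. Bob's side is the same.

Finally, suppose all words of a $U$-connected rectangle have the same components before time $t$. Adjacent $x,x'$ have $t$-th coordinates that agree at a point of $U_{t-1}$. Hence $A_t$ is the same for all the words, and then so is $B_t$. ∎

The permutations of $I$ induced by closed words form a group $\Gamma_e$, which is transitive by irreducibility. Every nonempty subset of $I$ is persistent: extend a word by $e$, and then by a closed word that inverts the resulting permutation.

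Call $J\subseteq I$ *stable* if, in every $J$-connected rectangle of closed words, the set $w_{xy}J$ does not depend on $(x,y)$. The set $I$ is stable. For stable $J$, let $\Lambda_J$ be the group generated by the twists of all these rectangles.

**Lemma 2.** *Let $J$ be stable and $\gamma\in\Gamma_e$. Then $\gamma J$ is stable and $\Lambda_{\gamma J}=\gamma\Lambda_J\gamma^{-1}$. Every orbit of $\Lambda_J$ is stable.*

*Proof.* Prefix a $\gamma J$-connected rectangle of closed words by a word inducing $\gamma$. The result is $J$-connected, so $\gamma J$ is stable. The twists are conjugated, so $\gamma^{-1}\Lambda_{\gamma J}\gamma\subseteq\Lambda_J$. Using $\gamma^{-1}$ gives equality.

Let $O$ be an orbit. In a $J$-connected rectangle of closed words, both twists in (1) preserve $O$, so
$$w_{xy}O=w_{x'y}w_{x'y'}^{-1}w_{xy'}O=w_{xy'}w_{x'y'}^{-1}w_{x'y}O.\tag{3}$$
Suppose the rectangle is $O$-connected, and let $J'$ be the common image of $J$. Let $x,x'$ be adjacent through $y'$ and $s\in O$. The sets $w_{xy'}O$ and $w_{x'y'}O$ are orbits of $\Lambda_{J'}$ that share a point, so they are equal. The first equality in (3) now gives $w_{xy}O=w_{x'y}O$ for every $y$. By connectivity, $w_{xy}O$ does not depend on $x$. The last expression in (3) shows in the same way that it does not depend on $y$. ∎

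Define $J_0(s)=I$, and let $J_{d+1}(s)$ be the orbit of $s$ under $\Lambda_{J_d(s)}$. By Lemma 2 these sets are stable, and $J_d(\gamma s)=\gamma J_d(s)$ for $\gamma\in\Gamma_e$. Together with (3), this proves (2).

**Lemma 3.** *If there is no knot, then $J_D(s)=\{s\}$ for $D=|S|$.*

*Proof.* The sequence is constant from $J=J_D(s)$ on, so $\Lambda_J$ is transitive on $J$. Take finitely many $J$-connected rectangles of closed words whose twists generate $\Lambda_J$. Append to each a closed word that inverts one of its words on $I$. This leaves the twists unchanged. Each rectangle now permutes $J$ and contains a word acting as the identity on $J$.

Their concatenation is $J$-connected. Its twists include those of each factor, as is seen by fixing the other factors at their identity words. If $|J|\ge2$, it is a knot. ∎

### B. The Rate

*Proof of Theorem 1(a).* With blank symbols for idle blocks, the scheme has a fixed schedule of $r=r(L)$ rounds. Let $M_b=(M_{b,1},\dots,M_{b,r})$ be the messages about block $b$. This is a fixed function of the initial state and the letters of that block. These pairs of state and letters form a finite Markov chain that stays in one recurrent class. Hence the empirical distribution of the $M_b$ converges in probability to the law $Q$ of the messages $M$ of a stationary block.

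The number of pieces in a header is dominated by a geometric variable, so the header has entropy $O(1)$, uniformly in $L$. The maps in step 4 take at most $2D|S|\log|S|$ bits. By Lemma 1, all other messages are determined by the header and the transcript of the block. Therefore $H(M)\le L\bar H+o(L)$.

Fix $\delta>0$. With probability tending to one, the messages of round $j$ satisfy
$$\prod_bQ(M_{b,j}\mid M_{b,<j})\ge2^{-(n/L)(H(M_j\mid M_{<j})+\delta)}.$$
Given the earlier rounds, at most $2^{(n/L)(H(M_j|M_{<j})+\delta)}$ vectors satisfy this. The speaker sends a fixed-length index into that set. The total length is at most $(n/L)(H(M)+r\delta)+O(1)$. Taking $L$ large and then $\delta$ small brings the length per letter arbitrarily close to $\bar H$. Block coding each round completes the proof. ∎

### C. Deciding the Criterion

*Proof of Theorem 1(c).* The scheme only needs the sets $J_D(s)$ to be singletons. By part (b), proved independently below, there is then no knot. With Lemma 3, it therefore suffices to compute these sets.

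The word $e$ is found by a search in the finite semigroup of maps. By Lemma 1, $\Lambda_J$ is generated by the twists of $J$-cells followed by $e$. For two words in a common $J$-cell of length $t$, consider the tuple
$$(U_t,\ w_{xy},\ w_{x'y},\ w_{xy'},\ w_{x'y'}).$$
It ranges over a finite set, and its possible values at time $t+1$ depend only on its value at time $t$. A graph search lists all such tuples, and thus gives generators of $\Lambda_J$. ∎

## IV. The Converse

### A. From Noise to Rounds

Independent inputs remain independent given the public communication and the randomness. So do the two parties' outputs. The conditional probability that they agree is therefore at most that of Alice's most likely output. It follows that if the error probability is $P_e$, an observer who sees the communication and the randomness can guess $T$ with error at most $2P_e$.

*Proof of Theorem 2.* Assume (i). Make all randomness shared, and condition on it throughout. Identify channel inputs that have the same output law. Let $V$ be the sequence of channel outputs. The chain rule gives $I(F,G;V)\le NC_{\rm Sh}$, and Fano's inequality gives $H(T|V)=o(n)$. Hence
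$$0\le I(F,G;V\mid T)\le NC_{\rm Sh}-H(T)+o(n).\tag{4}$$
By (i), the right side is $o(n)$.

Fix $L$ and divide the outputs into batches $V_1,V_2,\dots$ of $L$ channel uses. Given $V_{<b}$, let the *strategy* $\Sigma_b$ list the channel input that would be sent after each string of fewer than $L$ further outputs, as long as the scheme has not stopped. Each entry is known to the party who would send it.

Every such string has positive probability, so different strategies give different laws of $V_b$. Thus $I(\Sigma;V_b)>0$ for every distribution on strategies with $H(\Sigma)\ge1$. These distributions form a compact set, and there are finitely many stopping patterns. So there is a constant $K_L$ such that every distribution satisfies
$$H(\Sigma)\le1+K_L\,I(\Sigma;V_b).$$
Apply this given $(T,V_{<b})$ and sum over the batches. By (4),
$$\sum_bH(\Sigma_b\mid T,V_{<b})\le N/L+1+K_L\cdot o(n).\tag{5}$$

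Now define a noiseless protocol. For each batch, Alice and Bob send their parts of $\Sigma_b$, using Huffman codes conditioned on everything public. They then sample $V_b$ from new shared randomness $\rho$. This reproduces the joint law of $(F,G,V)$. Since $V_{<b}$ is a function of $(\Sigma_{<b},\rho)$,
$$H(\Sigma_1,\Sigma_2,\ldots\mid\rho)\le H(T)+\sum_bH(\Sigma_b\mid T,V_{<b}).$$
The expected number of rounds is at most $2(N/L+1)$, and each loses at most one bit in expectation to Huffman coding. By (5), letting $L\to\infty$ slowly enough gives (ii).

For the reverse implication we use rewinding, as in [1]. Cut each message into packets of $k$ bits, padding the last one, and end the protocol with $\lceil\sqrt n\rceil$ dummy packets. The expected number of packets is at most $H(T)/k+o(n)$. Feedback lets the parties keep a common stack of decoded packets.

In each step, each party uses the channel $\lceil\sqrt k\rceil$ times to report whether the stack contains a wrongly decoded packet of its own. If either report is decoded as positive, the top packet, if any, is removed. Otherwise the next packet is sent by a block code of length $(1+o_k(1))k/C_{\rm Sh}$, and its decoded value is pushed. If the stack cannot be parsed, Alice sends an arbitrary packet. The parties stop when the stack holds a complete padded transcript.

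Let $\Phi$ be the length of the longest correct prefix of the stack, minus the number of packets above it. The sender of the first wrong packet knows that it is wrong. So each step increases $\Phi$ by one with conditional probability at least $1-\delta_k$, where $\delta_k\to0$, and otherwise decreases it by at most one. The expected number of steps is therefore at most $(H(T)/k+o(n))/(1-2\delta_k)$.

Stopping with a wrong transcript requires $\Phi$ to fall by $\sqrt n$. Since $(\delta_k/(1-\delta_k))^{\Phi}$ is a supermartingale, such a fall has probability at most $(\delta_k/(1-\delta_k))^{\sqrt n}$ from any given step. There are $O(n)$ steps in expectation, so the error vanishes. Letting $k\to\infty$ slowly gives (i). ∎

### B. Unpredictability of the State

By persistence, we can append a word to a knot so that one of its words acts as the identity on $J$. This changes neither connectivity nor the twists, and we assume it from now on. The $k$-fold concatenation $A^k\times B^k$ is then also a knot.

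We write $\mathsf U$ for uniform distributions. The next proof uses the Cauchy–Schwarz (box norm) method, which Gowers and Viola [10] applied to interleaved group products. A linear communication bound for products in nonabelian groups appears in [11].

**Lemma 4.** *For each knot $(J,A\times B)$ there is a constant $K$ with the following property. Let $s\in J$, and let $x\in A^k$ and $y\in B^k$ be independent with laws $P$ and $Q$. Put $\Delta=D(P\|\mathsf U)+D(Q\|\mathsf U)$. Then*
$$\mathbb E\,\big\|\operatorname{law}(w_{xy}(s)\mid x)-\mathsf U\big\|_1\le K(\Delta+1)/k.$$
*The same holds with conditioning on $y$.*

*Proof.* Fix $s'\in J$ and put $\chi(x,y)=\mathbf 1\{w_{xy}(s)=s'\}-1/|J|$. For independent uniform $x,x',y,y'$, the quadruple $(w_{xy},w_{x'y},w_{xy'},w_{x'y'})$ is a $k$-step random walk on the subgroup $\Xi\le\operatorname{Sym}(J)^4$ generated by its possible steps. The identity is a possible step, so the walk converges exponentially to the uniform law on $\Xi$.

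If $(a,b,c,d)$ is a possible step, so are $(b,b,d,d)$, $(c,d,c,d)$ and $(d,d,d,d)$. We have
$$(a,b,c,d)^{-1}(b,b,d,d)(d,d,d,d)^{-1}(c,d,c,d)=(a^{-1}bd^{-1}c,1,1,1).$$
Exchanging the second and fourth factors gives the other twist. So $\Xi$ contains a transitive group acting on the first coordinate alone. Under the uniform law on $\Xi$, the first image of $s$ is therefore uniform given the other three. Hence, for some $c_1>0$,
$$\mathbb E_{\mathsf U}\,\chi(x,y)\chi(x',y)\chi(x,y')\chi(x',y')=O(2^{-8c_1k}).$$
Two applications of Cauchy–Schwarz give, for all real functions $u,v$,
$$|\mathbb E_{\mathsf U}\,u(x)v(y)\chi(x,y)|\le O(2^{-2c_1k})\,\|u\|_2\|v\|_2,\tag{6}$$
with norms taken under $\mathsf U$.

Let $u,v$ be the densities of $P,Q$ with respect to $\mathsf U$, set to zero wherever they exceed $2^{c_1k}$. Then $\|u\|_2\|v\|_2\le2^{c_1k}$. The negative part of the log-density has $P$-expectation below one, and likewise for $Q$. So Markov's inequality bounds the total discarded mass by $(\Delta+2)/(c_1k)$. Multiplying $u(x)$ by a suitable sign in (6), we obtain
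$$\mathbb E_{x\sim P}\,|\mathbb E_{y\sim Q}\,\chi(x,y)|\le\frac{\Delta+2}{c_1k}+O(2^{-c_1k}).$$
Summing over $s'$ proves the claim. The bound (6) is symmetric in $x$ and $y$, so the second claim follows too. ∎

Call a knot *full* if, for every $s\in J$, the map $y\mapsto w_{xy}(s)$ is onto $J$ for each $x$, and the map $x\mapsto w_{xy}(s)$ is onto $J$ for each $y$.

**Lemma 5.** *If there is a knot, there is a full knot.*

*Proof.* Apply Lemma 4 with uniform inputs and large $k$. After replacing the knot by its $k$-fold concatenation, some $x^*\in A$ has the required surjectivity for all $s$, and so does some $y^*\in B$. Put
$$A'=(A\times\{x^*\})\cup(\{x^*\}\times A),\qquad B'=(B\times\{y^*\})\cup(\{y^*\}\times B).$$
Given $x\in A'$, let $y$ vary in a coordinate where $x$ equals $x^*$, and equal $y^*$ in the other. This gives surjectivity.

If $a,a'\in A$ are adjacent through $(y,s)$, then $(a,x^*)$ and $(a',x^*)$ are adjacent through $((y,y^*),s)$. Also $(x^*,a)$ and $(x^*,a')$ are adjacent through $((y^*,y),w_{x^*y^*}^{-1}(s))$. So every element of $A'$ is connected to $(x^*,x^*)$. Both arguments apply to Bob's side as well.

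The subrectangle $(A\times\{x^*\})\times(B\times\{y^*\})$ has the original twists. Thus $A'\times B'$ is a full knot, and appending a word restores an identity word. ∎

### C. A Lower Bound on the Number of Rounds

Fix a full knot. Let $W_i=(x_i,y_i)$, $i=1,\dots,m$, be independent and uniform on $A\times B$. Alice holds all the $x_i$ and Bob all the $y_i$. Starting from a fixed $s_0\in J$, put $s_i=w_{x_iy_i}(s_{i-1})$ and $T_i=\tau_{x_iy_i}(s_{i-1})$. In this subsection $T=(T_1,\dots,T_m)$.

**Theorem 3.** *There is no sequence of deterministic noiseless protocols, with $m\to\infty$, whose communication $\Pi$ and number of rounds $r$ satisfy the following three conditions: $\mathbb Er=o(m)$, $H(\Pi|T)=o(m)$, and $T$ can be guessed from $\Pi$ with vanishing error.*

As in lower bounds for pointer chasing [12], we follow the information round by round. Here we must account for information about positions far ahead of the current one, and we do so with a moving frontier.

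Let $\Pi_j$ denote the first $j$ messages. Given $\Pi_j$, the two inputs are independent. Let $p_{i,j}$ be the law of $x_i$ given $(\Pi_j,x_{<i})$, and let $q_{i,j}$ be the law of $y_i$ given $(\Pi_j,y_{<i})$. Define
$$a_{i,j}=\mathbb E[D(p_{i,j}\|\mathsf U)\mid\Pi_j],\qquad b_{i,j}=\mathbb E[D(q_{i,j}\|\mathsf U)\mid\Pi_j],\qquad d_{i,j}=a_{i,j}+b_{i,j}.$$
These quantities start at zero. The first changes only in Alice's rounds, and the second only in Bob's.

Put $\delta_i=I(W_i;\Pi,W_{<i}\mid T_i)$. Given $T$, the $W_i$ are independent, and the law of $W_i$ depends only on $T_i$. Therefore
$$\sum_i\delta_i\le\sum_iI(W_i;\Pi\mid T,W_{<i})=H(\Pi|T).\tag{7}$$

Let $\kappa=\max(|A|,|B|,|J|)$ and $\theta=1/(8\kappa^3)$. Say that Alice is *blind* at $(i,j)$ if
$$\Pr(s_{i-1}=s,\ y_i=y\mid\Pi_j,x_{<i})\ge\frac1{24\kappa^2}\quad\text{for all }s\in J,\ y\in B.$$
The next two lemmas also hold with the parties exchanged.

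**Lemma 6.** *There is a constant $K_1$, depending only on the knot, such that for every stopping time $\nu\le r$ of $(\Pi_j)$,*
$$\mathbb E\big[D(p_{i,\nu}\|\mathsf U)\,\mathbf 1\{\text{Alice is blind at }(i,\nu)\}\big]\le K_1\delta_i.$$

*Proof.* For each transcript $t=\tau_{xy}(s)$ with $(x,y)\in A\times B$ and $s\in J$, the words of the knot producing it form a rectangle $A(t)\times B(t)$. Given $T_i=t$, the input $x_i$ is uniform on $A(t)$.

Given $(\Pi_\nu,x_{<i})$, the input $x_i$ has law $p=p_{i,\nu}$ and is independent of $(s_{i-1},y_i)$. Conditioning further on $T_i=t$ changes its law to $p(\cdot|A(t))$. If Alice is blind, that event has probability at least $p(A(t))/(24\kappa^2)$. Thus
$$\delta_i\ge I(x_i;\Pi_\nu,x_{<i}\mid T_i)\ge\frac1{24\kappa^2}\,\mathbb E\Big[\mathbf 1\{\text{blind}\}\sum_tp(A(t))\,D\big(p(\cdot|A(t))\,\big\|\,\mathsf U_{A(t)}\big)\Big].$$
Adjacent $x,x'$ lie in a common $A(t)$. By Pinsker's inequality, its term is at least $\frac12(p(x)-p(x'))^2$. Since the graph on $A$ is connected, the sum is at least a constant times $\|p-\mathsf U\|_\infty^2$. This is at least a constant times $D(p\|\mathsf U)$, by the chi-square bound on divergence. ∎

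**Lemma 7.** *Suppose $b_{i,j}\le\theta$.*

*(a) Given $(\Pi_j,x_{\le i})$, each point of $J$ equals $s_i$ with probability at least $1/(3\kappa)$.*

*(b) If, given $(\Pi_j,x_{<i})$, each point of $J$ equals $s_{i-1}$ with probability at least $1/(3\kappa)$, then Alice is blind at $(i,j)$.*

*Proof.* Let $E$ be the event that all entries of $q_{i,j}$ are at least $1/(2\kappa)$. Outside $E$, Pinsker's inequality gives $D(q_{i,j}\|\mathsf U)\ge1/(2\kappa^2)$. So $\Pr(E^c|\Pi_j)\le1/(4\kappa)$. Given $\Pi_j$, the event $E$ depends only on $y_{<i}$, and is independent of Alice's input.

By fullness, for any $x_{\le i}$ and $y_{<i}$, each point of $J$ is reached by some $y_i$. Its probability is therefore at least $\frac34\cdot\frac1{2\kappa}$, which proves (a). For (b), the probability of any pair $(s,y)$ is at least $(\frac1{3\kappa}-\frac1{4\kappa})\frac1{2\kappa}$. ∎

*Proof of Theorem 3.* Suppose such protocols exist. With $K$ from Lemma 4, choose constants $0<\eta\le\theta$ and $L$ such that
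$$2\kappa K(\eta+1/L)\le\theta/(2\log\kappa).\tag{8}$$
Put $z_0=0$. For $1\le j\le r$, let the *frontier* $z_j$ be the largest integer $z\in[z_{j-1},m]$ with
$$\sum_{z_{j-1}<t\le z}d_{t,j}\ge\eta\,(z-z_{j-1}-L).\tag{9}$$
Define three stopping times, each infinite if its condition never holds:

- $\varphi_i$ is the first $j$ with $z_j\ge i$;
- $\alpha_i$ is the first $j$ with $\max(a_{i,j},b_{i,j})>\theta$;
- $\beta_i$ is the first $j$ with $\max(a_{i,j},b_{i,j})>\eta/4$.

We bound the probabilities of three exceptional events, uniformly in $i\ge2$.

*First, $\Pr(\alpha_i<\varphi_{i-1})=O(\delta_i)$.* Condition on the communication up to round $j=\alpha_i<\varphi_{i-1}$, and suppose this round is Alice's. Then $a_{i,j}>\theta\ge b_{i,j}$. Put $z=z_{j-1}$ and $k=i-1-z$. Since $i-1>z_j$, inequality (9) fails at $i-1$. Hence
$$k>L,\qquad\sum_{z<t<i}d_{t,j}<\eta k.$$

Condition further on $W_{\le z}$. This fixes $s_z$ and leaves the parties' inputs independent. Apply Lemma 4 to the next $k$ words. By the chain rule, the average of $\Delta$ over $W_{\le z}$ is $\sum_{z<t<i}d_{t,j}$. Convexity of the norm then gives
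$$\mathbb E\big[\|\operatorname{law}(s_{i-1}\mid\Pi_j,x_{<i})-\mathsf U\|_1\ \big|\ \Pi_j\big]\le K(\eta+1/L).$$
By Lemma 7(b), this norm is at least $1/(2\kappa)$ whenever Alice is not blind. By (8), that has conditional probability at most $\theta/(2\log\kappa)$. Since $D(p_{i,j}\|\mathsf U)\le\log\kappa$,
$$\mathbb E[D(p_{i,j}\|\mathsf U)\mathbf 1\{\text{blind}\}\mid\Pi_j]\ge\theta/2.$$
Lemma 6, with $\nu=\min(\alpha_i,r)$, bounds the probability of this case by $2K_1\delta_i/\theta$. Bob's case is symmetric.

*Second, $\Pr(\beta_i\le\alpha_{i-1},\ \beta_i<\infty)=O(\delta_i)$.* On this event, suppose round $j=\beta_i$ is Alice's. Bob's quantities did not change in this round, so $b_{i-1,j}\le\theta$ and $b_{i,j}\le\theta$. By Lemma 7(a) at $i-1$ and Lemma 7(b) at $i$, Alice is blind for every value of $x_{<i}$. Since $a_{i,j}>\eta/4$, Lemma 6 bounds the probability of this case by $4K_1\delta_i/\eta$. Again Bob's case is symmetric.

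*Third, $\Pr(\alpha_i=\infty)=o(1)$.* On this event, Lemma 7(a) and $|J|\ge2$ show that any guess of $s_i$ from $\Pi$ is wrong with conditional probability at least $1/(3\kappa)$. But $s_i$ is determined by $T$.

Call $i\ge3$ *regular* if $\varphi_{i-2}\le\alpha_{i-1}<\beta_i$, and let $m'$ count the other indices in $\{1,\dots,m\}$. The three bounds and (7) give $\mathbb Em'=o(m)$. A regular $i$ has $\varphi_{i-2}<\infty$, so $i\le z_r+2$. Thus $\mathbb Ez_r=m-o(m)$.

If $i$ is regular and $\varphi_i=\varphi_{i-2}$, then $\varphi_i<\beta_i$, and so $d_{i,\varphi_i}\le\eta/2$. At most $2r$ indices $3\le i\le z_r$ have $\varphi_i\ne\varphi_{i-2}$. Summing (9) over the rounds gives
$$\eta(z_r-Lr)\le\sum_{i\le z_r}d_{i,\varphi_i}\le\frac{\eta m}2+2(2r+m')\log\kappa.$$
Taking expectations yields $\eta m\le\eta m/2+o(m)$, a contradiction. ∎

### D. Completing the Proofs

*Proof of Theorem 1(b).* Suppose there is a knot and that rates arbitrarily close to $C_{\rm Sh}$ are achievable. A diagonal choice of schemes satisfies Theorem 2(i), so there are protocols as in (ii). Let $\Pi$ be their communication and $\rho$ all their randomness. An observer can guess $T$ from $(\Pi,\rho)$ with vanishing error, and $H(\Pi|\rho)$ is at most the expected length. Hence
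$$H(\Pi\mid T,\rho)=H(\Pi\mid\rho)-H(T)+H(T\mid\Pi,\rho)=o(n).\tag{10}$$

Take a full knot $(J,A\times B)$ of length $\ell$. Let $\mu=\mu_A\times\mu_B$, let $\mathsf U$ be uniform on $A\times B$, and choose $0<p<1$ with $p\,\mathsf U\le\mu^\ell$. We generate the letters as follows. Draw letters from $\mu$ until the state lies in $J$. Then repeatedly toss a coin of bias $p$.

- On heads, draw the next $\ell$ letters from $\mathsf U$, and call them a *hidden word*.
- On tails, draw them from $(\mu^\ell-p\,\mathsf U)/(1-p)$. Continue drawing single letters from $\mu$ until the word formed since the toss acts as the identity on $J$.

Given everything before a toss, the next $\ell$ letters have law $\mu^\ell$. So this procedure produces i.i.d. letters with law $\mu$.

The initial wait has finite mean by irreducibility. By persistence and the finiteness of the set of maps, every word has an extension of bounded additional length that acts as the identity on $J$. The times between tosses are therefore i.i.d. with finite mean. For a small $c>0$ and $m=\lfloor cn\rfloor$, the first $m$ hidden words thus lie among the first $n$ letters with probability tending to one.

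Let $Z$ record the coins and all letters outside these $m$ words. The $m$ words are independent and uniform, and are independent of $(Z,\rho)$. The letters between consecutive hidden words act as the identity on $J$.

Fix $(Z,\rho)$ such that the $m$ words fit. The protocol becomes a deterministic protocol for the problem of Section IV-C, whose transcript and the original transcript determine each other. Conditioning on $Z$ cannot increase the entropy in (10). By Markov's inequality, some such choice of $(Z,\rho)$ has conditional entropy $o(m)$, expected number of rounds $o(m)$, and vanishing guessing error. This contradicts Theorem 3. ∎

*Proof of Corollary 1.* Scheme #1 covers the subnormal case. Suppose the stabilizer $\Gamma_*$ of $s_0$ is not subnormal. Starting from $\Gamma$, repeatedly replace the current group by the normal closure of $\Gamma_*$ in it. This ends at a group $\Theta\ne\Gamma_*$ that is generated by the $\Theta$-conjugates of $\Gamma_*$.

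Let $\mu_A,\mu_B$ be uniform on $\Gamma$, so that $H(T)=2n\log q$. The orbit $J=\Theta s_0$ is persistent and has at least two points. Two elements $f,f'\in\Theta$ are adjacent when $f^{-1}f'$ fixes a point of $J$. These point stabilizers generate $\Theta$. So $\Theta\times\Theta$ is $J$-connected, and hence so is the rectangle $\Theta^2\times\Theta^2$ of length two.

For $a,b\in\Theta$, take $x=y'=(1,1)$, $x'=(1,a)$ and $y=(b,1)$. The first twist in (1) is then $b^{-1}aba^{-1}$. Thus the group generated by the twists contains the restriction of $[\Theta,\Theta]$ to $J$. The abelian group $\Theta/[\Theta,\Theta]$ is generated by the image of $\Gamma_*$, so $\Theta=[\Theta,\Theta]\Gamma_*$. Therefore $[\Theta,\Theta]$ is transitive on $J$, and we have a knot. A worst-case scheme is also a scheme for this ensemble, so Theorem 1(b) applies.

Finally, consider the maps $s\mapsto\pm s+c \pmod q$, with $s_0=0$. After $d$ normal closures of the stabilizer, the remaining maps are those with $c\in2^d\mathbb Z_q$. This sequence reaches the stabilizer exactly when $q$ is a power of two. ∎
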